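# The decomposition selected by maximum likelihood in a mixture of univariate log-concave densities

Claude

*Autonomous unpublished manuscript*

## Abstract

Mixtures of log-concave densities are used for clustering, although a density can usually be split into log-concave components in infinitely many ways. All these decompositions have the same likelihood, and existing theory does not say which of them the log-concave maximum likelihood estimator (LCMLE) approaches. We answer this question for univariate data, any fixed number of components and any true density in the model. The component heights are bounded by $e^{b_n}$, where $b_n\to\infty$ and $b_n=o(n^{1/5})$. Almost surely, the LCMLE converges to the set of decompositions that maximize an explicit curvature functional. The maximum also determines the exact first-order asymptotics of the likelihood ratio and the Hellinger loss. For a normal mixture with at least two distinct components, the normal decomposition is never a maximizer. The fitted components and posterior probabilities are therefore inconsistent, however large the separation. We compute the limit in closed form in two families of examples.

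**Keywords:** Clustering, Identifiability, Log-concave maximum likelihood estimator (LCMLE), Mixture model, Variational principle.

## 1. Introduction

A mixture of $K$ log-concave densities on the real line has the form

$$f(x)=\sum_{j=1}^K f_j(x)=\sum_{j=1}^K\exp\{\phi_j(x)\},\tag{1.1}$$

where each $\phi_j$ is concave. The mixing proportions $\lambda_j=\int f_j$ are absorbed into the components. Chang & Walther (2007) and Cule *et al.* (2010) fitted this model and its multivariate versions by EM-type algorithms, and reported better clustering than with normal mixtures. For clustering, the important outputs are the components $f_j$ and the posterior probabilities $w_j=f_j/f$.

Hu, Wu & Yao (2016), referred to below as HWY 2016, began the asymptotic study of maximum likelihood in this model. Their consistency theorem concerns the sum $f$. It extends to the components if the mixture is identifiable, an issue they leave open. In fact identifiability usually fails. For example, any sufficiently small smooth bump can be moved from one normal component to another without destroying log-concavity.

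One response is to shrink the model. Bordes *et al.* (2006) and Hunter *et al.* (2007) studied identifiability for translates of one symmetric density, and Balabdaoui & Doss (2018) added log-concavity to that model. Walther (2002) tested for the presence of mixing, and Boedihardjo & Xie (2026) gave conditions under which two log-concave measures can be separated. In a model that is not identifiable, classical arguments give convergence to the whole set of parameters representing the true density (Redner, 1981). To our knowledge, nothing more precise was known for (1.1).

We show that maximum likelihood makes a definite choice within this set. Among the decompositions of the true density $f_0$, it selects those that maximize

$$\mathcal A(f_1,\dots,f_K)=\int\Big(\sum_{j=1}^K f_j\,|\phi_j''|\Big)^{2/5}f_0^{-1/5}\,dx.\tag{1.2}$$

The result is for dimension one and a correctly specified model, with a mild bound on the component heights. It needs no smoothness, support or separation condition. Informally, a strongly curved $\phi_j$ can be bent towards the sampling noise and still remain concave. Exact decompositions of $f_0$ are tied, but their small perturbations are not. The best perturbation gains a universal constant times $\mathcal A\,n^{1/5}$ in log-likelihood.

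This has three consequences. First, the LCMLE does not recover the components of any normal mixture with two or more distinct components. Second, a superfluous component raises the log-likelihood by an amount of exact order $n^{1/5}$. This identifies the critical penalty for choosing $K$ by penalized likelihood; the choice of $K$ was listed as an open problem by Walther (2009). Third, the limiting clustering can sometimes be computed. In one example with two non-overlapping uniform clusters, its error rate is exactly $1/7$.

For $K=1$, the Hellinger rate $n^{-2/5}$ is due to Doss & Wellner (2016) and Kim & Samworth (2016). In that case (1.2) is the expression obtained by formally integrating the squared pointwise errors of Balabdaoui *et al.* (2009). Our constant comes from a white noise problem of the kind studied by Groeneboom *et al.* (2001). The plan of the proof, in which a local constant leads to a global variational problem, is borrowed from limit shape theorems. Examples are Deuschel & Zeitouni (1995) for increasing subsequences and Bárány (1999) for random convex polygons, where affine perimeter plays the role of (1.2).

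Section 2 defines the estimator and Section 3 states the main theorems. Section 4 discusses the EM-type algorithm and the restriction used in HWY 2016. Section 5 gives the explicit limits and Section 6 concludes. The lemmas and proofs are in the appendices.

## 2. Log-concave maximum likelihood estimator

Let $\mathcal L$ consist of the zero function and all upper semicontinuous log-concave functions on $\mathbb R$ with finite positive integral. Their supports may be bounded. Put

$$\mathcal F_K=\Big\{\mathbf g=(g_1,\dots,g_K)\in\mathcal L^K:\ \sum_j\int g_j=1\Big\},\qquad \|\mathbf g-\mathbf f\|=\sum_j\int|g_j-f_j|.$$

Convergence in $\mathcal F_K$ refers to this distance. We write $g=\sum_j g_j$ for the mixture density.

Let $X_1,X_2,\dots$ be independent with distribution $Q_0$, distribution function $F_0$ and density $f_0$. Define

$$L_n(\mathbf g)=\sum_{i=1}^n\log\frac{g(X_i)}{f_0(X_i)},\qquad H^2(\mathbf g)=\int\big(\sqrt g-\sqrt{f_0}\big)^2.$$

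Maximizing $L_n$ is the same as maximizing the likelihood. For $K\ge2$ it is unbounded, because one component can collapse onto an observation.

For $g_j\ne0$, let $M_j=\log(\sup g_j/\int g_j)$. Let $M_{(1)}$ and $M_{(K)}$ be the smallest and largest of these numbers. Given a sequence $b_n$, put

$$\mathcal F_{K,n}=\{\mathbf g\in\mathcal F_K:M_{(K)}\le b_n\},\qquad L_{n,K}=\sup_{\mathbf g\in\mathcal F_{K,n}}L_n(\mathbf g).$$

An LCMLE is any sequence $\hat{\mathbf f}_n\in\mathcal F_{K,n}$ such that, with probability 1,

$$L_n(\hat{\mathbf f}_n)\ge L_{n,K}-o(n^{1/5}).\tag{2.1}$$

Such sequences exist, and they include all exact maximizers.

HWY 2016 use instead the restriction $|M_{(1)}|\ge\eta|M_{(K)}|$, with $\eta\in(0,1]$ fixed. We treat it for $K=2$ in Section 4. For $K\ge3$ it leaves the likelihood unbounded. To see this, give equal weights to a normal density centered at $X_1$ with height $e^M$, a normal density with height $e^{-M}$, and $K-2$ standard normal densities. Then let $M\to\infty$.

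## 3. Theoretical Properties

We first define the functional and the constant that appear in the theorems.

**Definition.** The set of decompositions of $f_0$ is

$$\mathcal D_K=\Big\{\mathbf f\in\mathcal F_K:\sum_jf_j=f_0\text{ a.e.}\Big\}.$$

For $\mathbf f\in\mathcal D_K$, with $\phi_j=\log f_j$, put

$$S(x)=\sum_{j:f_j(x)>0}f_j(x)|\phi_j''(x)|,\qquad \mathcal A(\mathbf f)=\int_{\{f_0>0\}}S^{2/5}f_0^{-1/5}dx.$$

Here $\phi_j''$ is the pointwise second derivative, which exists almost everywhere on the support. Kinks therefore contribute nothing.

With $w_j=f_j/f_0$ and the convention $0/0=0$, differentiation gives, almost everywhere on $\{f_0>0\}$,

$$S=\sum_j\frac{(f_j')^2}{f_j}-f_0''=f_0\Big\{\sum_j\frac{(w_j')^2}{w_j}-(\log f_0)''\Big\}.\tag{3.1}$$

Thus $\mathcal A$ depends on the decomposition only through the Fisher information of the posterior probabilities, with $x$ viewed as the parameter.

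Let $W$ be standard Brownian motion. For $s,\beta,T>0$, define

$$V(s,\beta,T)=\sup\Big\{\int h\,dW-\frac\beta2\int h^2:\ h\in C_c^\infty(0,T),\ h''\le s\Big\},\qquad c_*=\lim_{T\to\infty}\frac{\mathbb E V(1,1,T)}T.$$

Lemma 3 shows that the limit exists and that $0<c_*<\infty$.

The number $K\ge1$ is fixed. We use the following assumptions.

(A1) $f_0=\sum_jf_j^\circ$ for some $\mathbf f^\circ\in\mathcal F_K$.

(A2) $b_n\to\infty$ and $b_n=o(n^{1/5})$.

Some $f_j^\circ$ may be zero, so (A1) allows $K$ to be larger than necessary. For $\mathbf f\in\mathcal D_K$, let

$$U_n(\mathbf f)=\big\{\mathbf g\in\mathcal F_K:\ e^{-2n^{-1/5}}f_j\le g_j\le e^{2n^{-1/5}}f_j\text{ for all }j\big\}.$$

Under (A2), this set is contained in $\mathcal F_{K,n}$ for large $n$. The first theorem says that $c_*\mathcal A$ is the variational limit of $n^{-1/5}L_n$.

**Theorem 1.** *Assume (A1) and (A2). Then $\mathcal A$ is bounded on $\mathcal D_K$, and the following hold.*

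*(a) With probability 1, for every $\mathbf f\in\mathcal D_K$ and every sequence or subsequence $\mathbf g_n\in\mathcal F_{K,n}$ converging to $\mathbf f$,*

$$\limsup n^{-1/5}L_n(\mathbf g_n)\le c_*\mathcal A(\mathbf f).$$

*(b) For every $\mathbf f\in\mathcal D_K$, with probability 1,*

$$n^{-1/5}\sup_{\mathbf g\in U_n(\mathbf f)}L_n(\mathbf g)\to c_*\mathcal A(\mathbf f).$$

Our main result identifies the limit of the estimator.

**Theorem 2.** *Assume (A1) and (A2). The functional $\mathcal A$ attains its maximum $\mathcal A_K$ over $\mathcal D_K$ on a nonempty compact set $\mathcal D_K^*$. With probability 1, every LCMLE satisfies*

$$\min_{\mathbf f\in\mathcal D_K^*}\|\hat{\mathbf f}_n-\mathbf f\|\to0,\tag{3.2}$$

$$n^{-1/5}L_n(\hat{\mathbf f}_n)\to c_*\mathcal A_K,\tag{3.3}$$

$$n^{4/5}H^2(\hat{\mathbf f}_n)\to\tfrac3{10}\,c_*\mathcal A_K.\tag{3.4}$$

For the components to be consistent, it is therefore necessary that $\mathbf f^\circ$ maximize $\mathcal A$. It is sufficient that it be the only maximizer up to relabelling. The necessary condition fails under the following assumption.

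(A3) $K\ge2$, and there are $a,x_0>0$ such that, on $(x_0,\infty)$, the functions $\log f_1^\circ$ and $\log f_2^\circ$ are finite and twice continuously differentiable, their second derivatives are at most $-x^{-a}$, and their difference is not constant.

After relabelling, (A3) holds whenever the mixture gives positive weight to two distinct normal densities. The same is true for two distinct gamma densities, or two distinct Weibull densities, with shape parameters greater than one.

**Theorem 3.** *Assume (A1)–(A3). For every $\epsilon>0$ there is $\mathbf f\in\mathcal D_K$ such that*

$$e^{-\epsilon}f_j^\circ\le f_j\le e^\epsilon f_j^\circ\ \text{ for all }j,\qquad \mathcal A(\mathbf f)>\mathcal A(\mathbf f^\circ).\tag{3.5}$$

*Moreover, there is a nonrandom $\delta>0$ such that, with probability 1, every LCMLE satisfies*

$$\liminf_{n\to\infty}\ \min_\pi\sum_j\int|\hat f_{n,j}-f^\circ_{\pi(j)}|\ge\delta,\tag{3.6}$$

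*where $\pi$ ranges over permutations. The same bound holds for the posterior error $\min_\pi\sum_j\int|\hat w_{n,j}-w^\circ_{\pi(j)}|\,dQ_0$.*

We turn to the number of components. Let $K_0$ be the smallest $K$ for which $\mathcal D_K$ is nonempty. Fix $\bar K>K_0$, and let $\hat K_n$ maximize $L_{n,K}-Kp_n$ over $1\le K\le\bar K$, where $p_n\ge0$.

**Theorem 4.** *Assume $K_0<\infty$ and (A2). For each $K\ge K_0$, every element of $\mathcal D_K^*$ has $K$ nonzero components, no two of them proportional. With probability 1,*

$$n^{-1/5}(L_{n,K+1}-L_{n,K})\to c_*(\mathcal A_{K+1}-\mathcal A_K)>0.$$

*If $p_n=o(n^{1/5})$, then almost surely $\hat K_n=\bar K$ for large $n$. If $p_n/n^{1/5}\to\infty$ and $p_n=o(n)$, then almost surely $\hat K_n=K_0$ for large $n$.*

In particular, a penalty proportional to $K\log n$ eventually chooses the largest model offered. By contrast, the minimal penalty for the parametric location mixtures of Gassiat & van Handel (2013) has order $\log\log n$.

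## 4. EM-type algorithm and restricted estimators

The EM-type algorithm is usually started from a normal mixture fit, and the best of several runs is kept. Under (A1)–(A3), Theorems 1–3 show that its objective eventually conflicts with recovering the components. With probability 1, every sequence $\mathbf g_n\in\mathcal F_{K,n}$ converging to $\mathbf f^\circ$ satisfies

$$\liminf n^{-1/5}\{L_{n,K}-L_n(\mathbf g_n)\}\ge c_*\{\mathcal A_K-\mathcal A(\mathbf f^\circ)\}>0.$$

Confining the search to a fixed neighborhood of the truth does not remove the conflict. Neither does the restriction of HWY 2016. In the next statement, "maximizer" allows an error of $o(n^{1/5})$, as in (2.1).

**Corollary.** *Assume (A1).*

*(a) Under (A2) and (A3), for every $\rho>0$, the maximizers of $L_n$ over $\{\mathbf g\in\mathcal F_{K,n}:\|\mathbf g-\mathbf f^\circ\|\le\rho\}$ satisfy (3.6) for some $\delta>0$.*

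*(b) Let $K=2$ and $\eta\in(0,1]$. Consider the maximizers of $L_n$ over all $\mathbf g\in\mathcal F_2$ with nonzero components and $|M_{(1)}|\ge\eta|M_{(2)}|$. If some element of $\mathcal D_2^*$ satisfies this inequality strictly, they obey (3.2)–(3.4). If (A3) holds and $\mathbf f^\circ$ satisfies it strictly, they obey (3.6) for some $\delta>0$.*

These results do not describe the local maxima at which a particular EM run may stop. Nor do they contradict good performance in moderate samples, since $n^{1/5}<3$ when $n=200$.

## 5. Explicit Results

The variational problem can be solved exactly in two cases. In the first, the number of components is the smallest possible. In the second, the data have no clusters at all.

**Theorem 5.** *(a) Let $K=2$, and let $f_0$ be the density of $\lambda\,\mathrm{Unif}(0,1)+(1-\lambda)\,\mathrm{Unif}(1,2)$, where $1/2<\lambda<1$. Put $\alpha=\arcsin\sqrt{(1-\lambda)/\lambda}$. Then $\mathcal A_2=\lambda^{1/5}(2\alpha)^{4/5}$. Up to relabelling, the only maximizer is*

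$$f_1(x)=\lambda\cos^2(\alpha x)1_{[0,1]}(x),\qquad f_2(x)=\lambda\sin^2(\alpha x)1_{[0,1]}(x)+(1-\lambda)1_{(1,2]}(x).$$

*(b) Let $K\ge2$ and $f_0=1_{[0,1]}$. Then $\mathcal A_K=\{(K-1)\pi\}^{4/5}$. Up to relabelling, the only maximizer is*

$$f_j(x)=\cos^2\Big(\frac\pi2\{(K-1)x-j+1\}\Big)\,1\big\{0\le x\le1,\ |(K-1)x-j+1|\le1\big\},\qquad j=1,\dots,K.$$

Under (A2), the LCMLE converges almost surely to these decompositions, up to relabelling.

Take $\lambda=4/7$ in part (a), so that $\alpha=\pi/3$. The two clusters do not overlap, and the Bayes error is zero. However, $f_2>f_1$ on $(3/4,1)$. The probability that the fitted rule misclassifies a new observation therefore tends to $(4/7)(1/4)=1/7$. The estimated proportion of the first cluster tends to

$$\frac27+\frac{3\sqrt3}{14\pi}\approx0.404,$$

whereas its true value is about $0.571$. So the larger cluster is reported as the smaller one.

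In part (b), maximum likelihood turns uniform noise into $K$ equally spaced raised-cosine clusters. The two outer clusters have weight $1/\{2(K-1)\}$, and the others have weight $1/(K-1)$. Independent large samples give nearly the same clusters, so reproducibility is no evidence that the clusters are real.

The examples also show that identifiability is not necessary for consistency. If the data are generated from one of the displayed decompositions, then the LCMLE recovers it.

## 6. Conclusion

For a correctly specified mixture of univariate log-concave densities, the population likelihood determines only the mixture density. A second term, of order $n^{1/5}$, confines the limiting components to the maximizers of (1.2). That term measures the capacity to fit noise, so it need not favor the components that generated the data.

Several questions remain open. We have not evaluated $c_*$, or proved in general that the maximizer is unique up to relabelling. For normal mixtures we prove inconsistency of the components and posterior probabilities, but we do not compute the bias. We also do not claim that the mixing proportions or hard assignments are wrong for every such mixture. Finally, the proof uses the fact that the curvature constraints of the components combine into one scalar constraint. A multivariate theory would need a different local problem.

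## Appendix A: Lemmas

Lemma 1 collects published results. The other lemmas are proved here.

Throughout, $N=n^{1/5}$. The letter $C$ denotes constants that may depend on $K$ and $\mathbf f^\circ$; further dependence is indicated. First derivatives are right derivatives. The inequality $h''\le s$ means that $h(y)-sy^2/2$ is concave. For a Lipschitz function on an interval $I$, put

$$[h]_I=\sup_I|h|+\operatorname*{ess\,sup}_I|h'|.$$

Functions of bounded variation are integrated pathwise against Brownian motion. With $\omega_m=\sup_{m\le y\le m+1}|W(y)-W(m)|$, integration by parts gives

$$\Big|\int_m^{m+1}h\,dW\Big|\le[h]_{(m,m+1)}\,\omega_m.\tag{A.1}$$

Members of $\mathcal L$ are bounded and have exponentially decreasing tails. If $\gamma$ is log-concave with $\int\gamma\le1$ and $\sup\gamma=s>0$, then

$$\mathrm{Leb}\{\gamma>se^{-z}\}\le z\,\mathrm{Leb}\{\gamma>s/e\}\le ez/s\qquad(z\ge1).\tag{A.2}$$

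**Lemma 1.** *(a) (Komlós et al., 1975.) Let $G_n$ be the empirical distribution function of $F_0(X_1),\dots,F_0(X_n)$. On an extension of the probability space there are Brownian bridges $B_n$ such that, almost surely,*

$$\sup_t\big|n\{G_n(t)-t\}-\sqrt n\,B_n(t)\big|=O(\log n).$$

*(b) (Dryanov, 2009; Guntuboyina & Sen, 2013.) For every $\delta>0$, the class of concave functions from $(0,1)$ to $[-1,0]$ contains a $\delta$-net in $L^4$ with at most $\exp(C\delta^{-1/2})$ elements.*

*(c) (Dudley's bound and Gaussian concentration; see Boucheron et al., 2013.) Let $Z$ be a separable centered Gaussian process with variances at most $r^2$. Let $\mathcal N(\rho)$ be its covering numbers in the canonical metric. For $z>0$,*

$$\mathbb P\Big(\sup Z>C\int_0^r\sqrt{\log\mathcal N(\rho)}\,d\rho+rz\Big)\le e^{-z^2/2}.$$

**Lemma 2.** *Let $f_0$ be bounded. If $\mathbf g_n\in\mathcal F_K$ and $H(\mathbf g_n)\to0$, then a subsequence converges to an element of $\mathcal D_K$. In particular, $\mathcal D_K$ is compact.*

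**Proof.** Pass to a subsequence along which $g_n\to f_0$ a.e. The functions $\min(g_{n,j},1+\sup f_0)$ are log-concave, with uniformly bounded values and variations. By Helly's theorem, they converge pointwise along a further subsequence to log-concave functions $f_j$.

At almost every point the truncation is eventually inactive. Hence $g_{n,j}\to f_j$ a.e. and $\sum_jf_j=f_0$ a.e. Scheffé's lemma on $\mathbb R\times\{1,\dots,K\}$ gives convergence in norm. Changing each $f_j$ at no more than two points puts it in $\mathcal L$. ∎

**Lemma 3.** *(a) If $s\ge0$ and $h''\le s$ on $(m-1,m+2)$, then*

$$[h]_{(m,m+1)}\le C\big(s+\|h\|_{L^2(m-1,m+2)}\big).$$

*(b) The variable $V(s,\beta,T)$ has finite moments of all orders. It is unchanged if Lipschitz functions $h$ with compact support in $(0,T)$ and $h''\le s$ are allowed. Moreover, $0<c_*<\infty$ and*

$$\sup_T\frac{\mathbb EV(s,\beta,T)}T=\lim_{T\to\infty}\frac{\mathbb EV(s,\beta,T)}T=c_*s^{2/5}\beta^{-3/5}.$$

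**Proof.** (a) Subtracting $s(y-m)^2/2$ reduces the claim to concave $h$. Take fixed smooth probability densities $\rho_-$ and $\rho_+$ supported in $(m-1,m)$ and $(m+1,m+2)$. On $(m,m+1)$, the derivative $h'$ lies between the two numbers $\int h'\rho_\pm=-\int h\rho_\pm'$. This bounds $h'$, and the bound for $h$ follows.

(b) The statement about Lipschitz functions follows by mollification. Write $r_m=\|h\|_{L^2(m-1,m+2)}$. By (a) and (A.1),

$$\int h\,dW-\frac\beta2\int h^2\le\sum_{0\le m<T}\Big\{C(s+r_m)\omega_m-\frac\beta6r_m^2\Big\}\le C_{s,\beta}\sum_{0\le m<T}(1+\omega_m^2).$$

So all moments are finite, and $\mathbb EV\le C_{s,\beta}(T+1)$. Small multiples of a fixed nonzero $h$, with a suitable sign, show that $V>0$ almost surely.

Functions on adjacent intervals can be concatenated, so $\mathbb EV$ is superadditive in $T$. By Fekete's lemma, $\mathbb EV/T$ converges to its supremum, which is finite and positive.

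Finally, put $\ell=(\beta s)^{-2/5}$ and substitute $h(y)=\beta^{-1}\ell^{-1/2}\tilde h(y/\ell)$. Brownian scaling shows that $V(s,\beta,T)$ has the law of $\beta^{-1}V(1,1,T/\ell)$. ∎

Let $\mathcal G_n$ be the class of log-concave functions $\gamma$ with $\int\gamma\le1$ that vanish outside $[-n,n]$ and take values in $\{0\}\cup[n^{-4},n^4]$. The next lemma provides a net whose error is smaller on sets of small mass.

**Lemma 4.** *Let $n\ge3$ and $0<\delta\le1$. There is a list of at most $\exp\{C(\delta^{-1/2}+\log^2n)\}$ nonnegative functions with the following property. For every $\gamma\in\mathcal G_n$, some $\gamma^*$ in the list satisfies, for all Borel sets $E$,*

$$\int_E\big(\sqrt\gamma-\sqrt{\gamma^*}\big)^2\le C\delta^2\Big\{\Big(\int_E\gamma\Big)^{1/2}+\frac1n\Big\}.$$

**Proof.** Let $\gamma\ne0$, and let $m$ be the integer with $e^{m-1}<\sup\gamma\le e^m$. For an integer $l\ge0$, the set $\{e^{m-l-1}<\gamma\le e^{m-l}\}$ consists of at most two intervals. It is empty for $l>C\log n$. By (A.2), its length is at most $(l+1)e^{2-m}$.

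Shrink each of these intervals to the largest open subinterval $I$ with endpoints in $\delta^2n^{-6}\mathbb Z$. The discarded parts carry mass at most $C\delta^2/n$. Put $\gamma^*=0$ outside the intervals $I$.

On $I$, apply Lemma 1(b) with radius $\delta e^{l/8}$. It lets us choose $\log\gamma^*$, with values in $[m-l-1,m-l]$, among $\exp(C\delta^{-1/2}e^{-l/16})$ functions, so that

$$\int_I|\log(\gamma/\gamma^*)|^4\le\delta^4e^{l/2}\,\mathrm{Leb}(I).$$

Summing over the intervals gives

$$\sum_I\int_I\gamma\,|\log(\gamma/\gamma^*)|^4\le C\delta^4\sum_l(l+1)e^{-l/2}\le C\delta^4.$$

On each $I$ we have $(\sqrt\gamma-\sqrt{\gamma^*})^2\le\gamma\log^2(\gamma/\gamma^*)$. The Cauchy–Schwarz inequality now gives the stated bound.

The logarithm of the number of choices for $m$ and the intervals is at most $C\log n\log(n/\delta)\le C(\log^2n+\delta^{-1/2})$. The choices of functions add at most $C\delta^{-1/2}\sum_le^{-l/16}$. ∎

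**Lemma 5.** *Suppose that $\gamma_n\in\mathcal G_n$ converges a.e. to $\gamma\in\mathcal L$ along a subsequence. Along a further subsequence, almost every $x$ has the following properties. For large $n$, the function $\gamma_n$ is either positive or identically zero on $J_n=(x-n^{-1/6},x+n^{-1/6})$. Uniformly on $J_n$,*

$$\gamma_n\to\gamma(x),\qquad\gamma_n'\to\gamma'(x),\qquad\frac{(\gamma_n')^2}{\gamma_n}\to\frac{\gamma'(x)^2}{\gamma(x)},$$

*where $0/0=0$.*

**Proof.** In the interior of the support of $\gamma$, the concave functions $\log\gamma_n$ converge locally uniformly. Their derivatives at points $x_n\to x$ converge to $(\log\gamma)'(x)$ whenever $\log\gamma$ is differentiable at $x$ (Rockafellar, 1970, Theorems 10.8 and 24.5). This proves the claim there.

Now let $U$ be the interior of $\{\gamma=0\}$. We may assume that each $\gamma_n$ is nonzero, and that its mode and the endpoints of its support converge in $[-\infty,\infty]$. Remove these three limits from $U$. Cover the remaining open set by countably many bounded open intervals $J$ whose closures it contains. For each $J$ there is a slightly larger interval on which, for large $n$, either $\gamma_n=0$, or $\gamma_n$ is positive and monotone.

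Only the second case needs proof. Put $p_n=\sqrt{\gamma_n}$ and $\psi_n=\log p_n$. By monotonicity, $p_n\to0$ uniformly on $J$, and so $\int_J|p_n'|\to0$. On the larger interval, $\psi_n$ is concave and $|\psi_n|\le2\log n$. Hence $|\psi_n'|\le C_J\log n$ in a fixed neighborhood of $J$, and

$$\int_J\big\{\psi_n'(x-n^{-1/6})-\psi_n'(x+n^{-1/6})\big\}dx\le C_Jn^{-1/6}\log n\to0.$$

Along a diagonal subsequence, both of these nonnegative integrands tend to zero a.e. on every $J$. At such a point $x$, for large $n$,

$$\sup_{J_n}p_n\le2p_n(x)\to0,\qquad\sup_{J_n}|p_n'|\le2p_n(x)\{|\psi_n'(x)|+o(1)\}\to0.$$

Since $\gamma_n'=2p_np_n'$ and $(\gamma_n')^2/\gamma_n=4(p_n')^2$, the claim follows. ∎

For a positive integer $T$, we call $I_k=(kT,(k+1)T)$ a *block*. It is *complete* if it lies in $(0,N)$. For $t\in(0,1)$, put $k_n(t)=\lfloor Nt/T\rfloor$.

**Lemma 6.** *For each $n$, let $Y_{n,k}$, $0\le k\le N/T$, be independent random variables.*

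*(a) If their twelfth moments are uniformly bounded, then $N^{-1}\sum_k(Y_{n,k}-\mathbb EY_{n,k})\to0$ almost surely.*

*(b) Suppose they all have the law of one variable $Y$ with finite moments of all orders. Then, almost surely, the functions $t\mapsto Y_{n,k_n(t)}$ are bounded in $L^2(0,1)$ and converge weakly to the constant $\mathbb EY$.*

**Proof.** The twelfth moment of the average in (a) is $O(N^{-6})=O(n^{-6/5})$, which is summable. For (b), first apply (a) to $Y_{n,k}^2$. Then, for rational $t$, apply it to $Y_{n,k}$ multiplied by the fraction of $I_k$ lying in $(0,Nt)$. ∎

After a further extension of the probability space, choose Brownian motions $W_n$ such that

$$\sqrt N\,B_n(t)=W_n(Nt)-tW_n(N).$$

Write $\omega_{n,m}$ for the oscillations of $W_n$ in (A.1). To a function $u$ on $\mathbb R$ we associate

$$v(y)=N^2u(\xi(y)),\qquad\xi(y)=F_0^{-1}(y/N),\qquad0<y<N.\tag{A.3}$$

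Then $\|v\|_2^2=n\int u^2f_0$. Total variation is denoted by $\mathrm{TV}$.

**Lemma 7.** *Almost surely, uniformly over all $u$ for which $v$ has bounded variation,*

$$\sum_{i=1}^nu(X_i)-n\int uf_0=\int_0^Nv\,dW_n+O\big(\{N^{-2}\mathrm{TV}(v)+\|v\|_2\}\log n\big).$$

**Proof.** Almost surely $X_i=F_0^{-1}(F_0(X_i))$ for all $i$. So the left side is the integral of $u\circ F_0^{-1}$ with respect to $n\{G_n(t)-t\}$. By Lemma 1(a) and integration by parts, replacing this integrator by $\sqrt nB_n$ costs $O(N^{-2}\mathrm{TV}(v)\log n)$. The resulting integral is

$$\int v\,dW_n-N^{-1}W_n(N)\int v\,dy.$$

Finally, $|\int v|\le\sqrt N\|v\|_2$, and almost surely $|W_n(N)|\le\sqrt N\log n$ for large $n$. ∎

## Appendix B: Proof of Theorem 1

### Step 1. Reduction to white noise

Let $\Omega_n=\bigcup_j\{f_j^\circ\ge n^{-3}\}$. This is a union of at most $K$ intervals, and it lies in $[-n,n]$ for large $n$. Since $f_0$ has exponential tails,

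$$Q_0(\Omega_n^c)\le\int\min(f_0,Kn^{-3})=O(n^{-3}\log n).$$

Also $f_0$ is bounded. By the Borel–Cantelli lemma, almost surely for large $n$,

$$X_1,\dots,X_n\in\Omega_n,\qquad|X_i-X_{i'}|>n^{-4}\quad(i\ne i').\tag{B.1}$$

For $\mathbf g\in\mathcal F_K$, define

$$\tilde g_j=\min(g_j,n^4)\,1\{g_j\ge n^{-4},\ |x|\le n\}\in\mathcal G_n,\qquad\tilde g=\sum_j\tilde g_j,$$

$$u=1_{\Omega_n}\max\{\log(\tilde g/f_0),-2\}.$$

Let $v$ be given by (A.3).

We have $\sup|u|+\mathrm{TV}(u)\le C\log n$. To check this, put $a=e^{-2}n^{-3}$. On $\Omega_n$, the function $u$ is unchanged if $\tilde g$ and $f_0$ are replaced by $\tilde g\vee a$ and $f_0\vee a$. The variation of $\log(\tilde g\vee a)$ is at most the sum of the variations of the unimodal functions $\int_0^{\tilde g_j(x)}dz/(z\vee a)$. Each of these is $O(\log n)$. The same argument applies to $f_0$.

By (B.1), each interval $\{g_j>n^4\}$ contains at most one observation. If $\mathbf g\in\mathcal F_{K,n}$, then $\log(g/f_0)\le b_n+3\log n$ at that observation. At all other observations $g\le\tilde g+Kf_0/n$, so $\log(g/f_0)\le u+e^2K/n$. Hence, uniformly on $\mathcal F_{K,n}$,

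$$L_n(\mathbf g)\le\sum_iu(X_i)+o(N).$$

Put $\Delta=g-f_0-uf_0+2f_01_{\Omega_n^c}$. The function $z\mapsto\max(2\log z,-2)$ is at most $2(z-1)$, vanishes at $1$, and is $2e$-Lipschitz. Since $\tilde g\le g$, it follows that on $\Omega_n$ the function $\Delta$ dominates both $(\sqrt g-\sqrt{f_0})^2$ and $(\sqrt{\tilde g}-\sqrt{f_0})^2$. Outside $\Omega_n$ it equals $g+f_0$. As $4e^2<30$, we have everywhere

$$\Delta\ge\big(\sqrt g-\sqrt{f_0}\big)^2,\qquad\Delta\ge u^2f_0/30.\tag{B.2}$$

Also $n\int uf_0=-n\int\Delta+o(1)$. Lemma 7 now gives, almost surely and uniformly on $\mathcal F_{K,n}$,

$$L_n(\mathbf g)\le\int v\,dW_n-n\int\Delta+O(\|v\|_2\log n)+o(N).\tag{B.3}$$

### Step 2. A maximal inequality

Let $\kappa:[0,N]\to[0,1]$ be nonrandom and of bounded variation. Put $E=\{x:\kappa(NF_0(x))>0\}$. For $n^{-2}\le\epsilon\le1$ and $r>0$, let

$$Z=\sup\Big\{\int\kappa v\,dW_n:\ \mathbf g\in\mathcal F_K,\ \|v\|_2\le r,\ \int_Eg\le\epsilon\Big\}.$$

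We claim that

$$\mathbb P\big\{Z>C(\epsilon^{1/16}N^{5/8}r^{3/4}+r\log n)+rz\big\}\le e^{-z^2/2},\tag{B.4}$$

where $C$ does not depend on $\kappa$.

Approximate each $\tilde g_j$ by $\gamma_j^*$ as in Lemma 4, and define $v^*$ with $\sum_j\gamma_j^*$ in place of $\tilde g$. The Lipschitz property used above and the Euclidean triangle inequality give

$$\|\kappa(v-v^*)\|_2^2\le4e^2n\sum_j\int_E\Big(\sqrt{\tilde g_j}-\sqrt{\gamma_j^*}\Big)^2\le Cn\delta^2\epsilon^{1/2}.$$

Thus

$$\log\mathcal N(\rho)\le C(n^{1/4}\epsilon^{1/8}\rho^{-1/2}+\log^2n),$$

and Lemma 1(c) proves (B.4). To justify separability, note that for fixed $n$ the functions $\kappa v$ have uniformly bounded values and variations. Uniform approximation of $W_n$ by smooth paths then shows that the integral is continuous on this class in $L^2$.

Apply (B.4) with $\kappa=1$, $\epsilon=1$, $z=\log n$ and $r=2^i\sqrt N$, for $0\le i\le C\log n$. The failure probabilities are summable. Hence, almost surely for large $n$, every $\mathbf g$ satisfies

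$$\int v\,dW_n\le C(N^{5/8}r^{3/4}+r\log n),\qquad r=\max(\|v\|_2,\sqrt N).$$

By (B.2), $n\int\Delta\ge nH^2/2+\|v\|_2^2/60$. Insert these bounds into (B.3) and use Young's inequality. This gives a nonrandom $C_0$ such that, almost surely for large $n$,

$$L_n(\mathbf g)+\frac n2H^2(\mathbf g)+\frac1{120}\|v\|_2^2\le C_0N\qquad\text{for all }\mathbf g\in\mathcal F_{K,n}.\tag{B.5}$$

### Step 3. The local constraint

Steps 3 and 4 prove a statement stronger than part (a). With probability 1, whenever $\mathbf g_n\in\mathcal F_{K,n}$ converges to $\mathbf f\in\mathcal D_K$ along a subsequence and $L_n(\mathbf g_n)\ge-N$, we have

$$\limsup\frac{L_n(\mathbf g_n)+\tau nH^2(\mathbf g_n)}N\le c_*(1-\tau/2)^{-3/5}\mathcal A(\mathbf f)\qquad\text{for all }|\tau|\le\tfrac12.\tag{B.6}$$

Taking $\tau=0$ gives (a), because terms with $L_n<-N$ cannot violate (a). The null sets used below depend only on rational parameters. They do not depend on $\mathbf f$ or on the sequence.

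Fix $\tau$. By (B.5), with $R^2=120(C_0+1)$,

$$\|v\|_2^2\le R^2N,\qquad nH^2(\mathbf g_n)\le R^2N.\tag{B.7}$$

Pass to a subsequence attaining the upper limit in (B.6). Pass to a further one along which $\tilde g_{n,j}\to f_j$ a.e. and the conclusion of Lemma 5 holds for each $j$. We usually omit the index $n$.

Call $t\in(0,1)$ *regular* if $x=F_0^{-1}(t)$ has the following properties:

- $f_0(x)>0$;
- $x$ is not an endpoint of the support of any $f_j$ or $f_j^\circ$;
- $\phi_j'$ is differentiable at $x$ whenever $f_j(x)>0$.

Almost every $t$ is regular. Put $\sigma(t)=S(x)/f_0(x)^3$. Then

$$\mathcal A(\mathbf f)=\int_0^1\sigma(t)^{2/5}dt.$$

We claim that, for almost every $t$ and every $T$, on the block $I=I_{k_n(t)}$,

$$v=h+q,\qquad h''\le\sigma(t)+o(1),\qquad[q]_I\to0,\qquad\sup_{\xi(I)}|u|\to0.\tag{B.8}$$

Take a regular $t$ such that Lemma 5 applies at $x$. The interval $\xi(I)$ lies within $O(1/N)$ of $x$, so it is eventually contained in $J_n\cap\Omega_n$. On it, $\tilde g\to f_0(x)$ uniformly. Hence $u=\log(\tilde g/f_0)\to0$ there. Since $\xi'=1/(Nf_0\circ\xi)$,

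$$v'=N(a_n-a_0)\circ\xi,\qquad a_n=\frac{\tilde g'}{\tilde gf_0},\qquad a_0=\frac{f_0'}{f_0^2}.$$

Log-concavity of the components gives the inequality of measures

$$d\tilde g'\le\sum_j\frac{(\tilde g_j')^2}{\tilde g_j}\,dx\qquad\text{on }J_n.$$

By the product rule and Lemma 5, $da_n\le\{\alpha+o(1)\}dx$ on $\xi(I)$, where

$$\alpha=\Big\{\frac1{f_0^2}\sum_j\frac{(f_j')^2}{f_j}-\frac{2(f_0')^2}{f_0^3}\Big\}(x).$$

The function $a_0$ is differentiable at $x$. By (3.1), $\alpha-a_0'(x)=S(x)/f_0(x)^2$. Define $q$ by $q(Nt)=0$ and

$$q'(y)=\frac{a_0'(x)}{f_0(x)}(y-Nt)-N\{a_0(\xi(y))-a_0(x)\}.$$

Differentiability gives $[q]_I\to0$. For $h=v-q$ we obtain

$$h''\le\frac{\alpha-a_0'(x)}{f_0(x)}+o(1)=\sigma(t)+o(1).$$

This proves (B.8).

### Step 4. The upper bound

Fix rational numbers $\epsilon\in(0,1/11)$ and $\beta\in(0,1-\tau/2)$. Choose a positive integer $\bar s$ with $\mathrm{Leb}\{\sigma\ge\bar s\}\le\epsilon$. Then take a large integer $T$ and a number $\nu\in(0,1)$.

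Put $\Delta_\tau=\Delta-\tau(\sqrt g-\sqrt{f_0})^2$. It is nonnegative by (B.2). Say that a complete block $I_k$ *has level* $s$ if both of the following hold:

1. On $I_k$, we can write $v=h+q$ with $h''\le s$ and $[q]_{I_k}\le\nu$.
2. On $\xi(I_k)$, we have $\Delta_\tau\ge\beta u^2f_0/2$.

For almost every $t$ and every $s>\sigma(t)$, the block $I_{k_n(t)}$ eventually has level $s$. The first condition follows from (B.8). For the second, note that $z\mapsto z-\tau(\sqrt z-\sqrt{f_0})^2$ is increasing for $z\ge f_0/4$. Since $g\ge\tilde g=f_0e^u$ and $u\to0$ uniformly,

$$\Delta_\tau\ge f_0\{e^u-1-u-\tau(e^{u/2}-1)^2\}=\tfrac12\{1-\tau/2+o(1)\}u^2f_0.$$

Call a complete block *good* if it has level $\bar s$ and $\int_{I_k}v^2\le R^2T/\epsilon$. Let $G$ be the set of indices of good blocks. By dominated convergence and (B.7), the part of $(0,N)$ outside the good blocks has length at most $\{2\epsilon+o(1)\}N$.

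Choose $\chi\in C_c^\infty(1,T-1)$ with values in $[0,1]$ such that

$$\chi=1\text{ on }[\epsilon T,(1-\epsilon)T],\qquad|\chi'|\le\frac C{\epsilon T},\qquad|\chi''|\le\frac C{(\epsilon T)^2}.$$

Put $\chi_k=\chi(\cdot-kT)$ and $\chi_G=\sum_{k\in G}\chi_k$. From (B.3) and (B.7),

$$L_n+\tau nH^2\le\int(1-\chi_G)v\,dW_n+\sum_{k\in G}Z_k+o(N),\tag{B.9}$$

where

$$Z_k=\int\chi_kv\,dW_n-\frac\beta2\int_{I_k}v^2.$$

*The first term of (B.9).* For large $n$, the function $\kappa=1-\chi_G$ vanishes outside a set of length $5\epsilon N$. The corresponding set $E$ satisfies

$$\int_Eg\le2Q_0(E)+2H^2\le11\epsilon.$$

The set $G$ is random, but it has at most $2^{N/T}$ possible values. Apply (B.4) to each of them, with $11\epsilon$ in place of $\epsilon$, $r=R\sqrt N$ and $z=\sqrt{2N/T}$. The total failure probability is at most $(2/e)^{N/T}$, which is summable in $n$. Therefore

$$\limsup\frac1N\int(1-\chi_G)v\,dW_n\le C\epsilon^{1/16}+R\sqrt{2/T}.\tag{B.10}$$

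*The second term of (B.9).* Consider a good block of level $s\in(0,\bar s]$, with the corresponding $h$ and $q$. Then $\|h\|_{L^2(I_k)}\le(R\epsilon^{-1/2}+1)\sqrt T$. By Lemma 3(a), both $|h|$ and $|h'|$ are at most $C_{\epsilon,\bar s}\sqrt T$ on the support of $\chi_k$. Consequently, once $T$ is large in terms of $\epsilon$ and $\bar s$,

$$(\chi_kh)''\le s+2|\chi_k'h'|+|\chi_k''h|\le s+\epsilon.$$

Also $\int(\chi_kh)^2\le\int_{I_k}v^2+C_\epsilon\nu T$.

Let $V_{n,k}(s)\ge0$ be the copy of $V(s,\beta,T)$ defined by the increments of $W_n$ on $I_k$. Applying (A.1) to $\chi_kq$, we get

$$Z_k\le V_{n,k}(s+\epsilon)+C_\epsilon\nu\sum_{m=kT}^{(k+1)T-1}(1+\omega_{n,m}).$$

Define

$$s(t)=\min\big\{\bar s,\ \epsilon(\lfloor\sigma(t)/\epsilon\rfloor+1)\big\}.$$

This function takes finitely many rational values, and $s(t)\le\sigma(t)+\epsilon$. Let $D_n$ be the set of $t$ for which $I_{k_n(t)}$ is good but does not have level $s(t)$. At each $t$, either $s(t)=\bar s$ or $s(t)>\sigma(t)$. Hence $\mathrm{Leb}(D_n)\to0$.

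Using Lemma 6(a) for the oscillations, we obtain for large $n$

$$\frac1N\sum_{k\in G}Z_k\le\frac1T\int_0^1V_{n,k_n(t)}(s(t)+\epsilon)\,dt+\frac1T\int_{D_n}V_{n,k_n(t)}(\bar s+\epsilon)\,dt+C_\epsilon\nu.$$

The second integral tends to zero, by Lemma 6(b) and the Cauchy–Schwarz inequality. For the first, apply the weak convergence in Lemma 6(b) on each level set of $s(\cdot)$. Lemma 3(b) then gives

$$\limsup\frac1N\sum_{k\in G}Z_k\le c_*\beta^{-3/5}\int_0^1\{\sigma(t)+2\epsilon\}^{2/5}dt+C_\epsilon\nu.\tag{B.11}$$

Combine (B.9)–(B.11). Let $\nu\to0$, then $T\to\infty$, then $\epsilon\to0$, and finally $\beta\uparrow1-\tau/2$. This proves (B.6).

### Step 5. The lower bound

Fix $\mathbf f\in\mathcal D_K$. We may use the version $f_0=\sum_jf_j$ of the density. Regular points and $\sigma$ are as in Step 3. Fix $\epsilon\in(0,1)$, and let $\Sigma$ be the set of multiples of $\epsilon$ in $[0,1/\epsilon]$.

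The supremum defining $V$ can be taken over a countable set. So Lemma 3(b) and monotone convergence give an integer $T$ and finite sets $\mathcal H_s\subset C_c^\infty(0,T)$, for $s\in\Sigma$, whose members satisfy $h''\le s$ and for which

$$\mathbb E\max_{h\in\mathcal H_s}\Big(\int h\,dW-\frac12\int h^2\Big)\ge(1-\epsilon)c_*s^{2/5}T.\tag{B.12}$$

We take $\mathcal H_0=\{0\}$.

Fix $\nu\in(0,1)$. Say that a complete block $I_k$ *admits* $s$ if, for every $h\in\mathcal H_s$, there are continuous functions $\zeta_1,\dots,\zeta_K$ with the following properties:

1. Each $\zeta_j$ has compact support in $\{x:NF_0(x)\in I_k\}$, and $|\zeta_j|\le1/N$.
2. Each $f_je^{\zeta_j}$ is log-concave.
3. For $u=\log(\sum_jf_je^{\zeta_j}/f_0)$, taken to be zero where $f_0=0$, we have $[v-h(\cdot-kT)]_{I_k}\le\nu$.

Every complete block admits $0$. We claim that if $t$ is regular, $s\in\Sigma$ and $0<s<\sigma(t)$, then $I_{k_n(t)}$ admits $s$ for large $n$.

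Write $k=k_n(t)$, $x=F_0^{-1}(t)$ and $\sigma=\sigma(t)$. Use the affine coordinate $z$ given by

$$x_n(z)=\xi(kT)+\frac z{Nf_0(x)}.$$

Let $h\in\mathcal H_s$, and let $J\subset(0,T)$ be a nondegenerate compact interval containing its support. Put $s_j=|\phi_j''(x)|/f_0(x)^2$ if $f_j(x)>0$, and $s_j=0$ otherwise. Then $\sum_jw_j(x)s_j=\sigma$.

If $s_j=0$, put $e_j=0$. Otherwise let $\mu_n$ be the restriction to $J$ of minus the distributional second derivative of $z\mapsto N^2\phi_j(x_n(z))$. This is a nonnegative measure. Since $\phi_j'$ is differentiable at $x$, its distribution function converges uniformly to that of $s_j\,dz$ on $J$. Define $e_j$ to vanish to the left of $J$ and to satisfy

$$e_j''=\{h''(z)/\sigma+c_n+d_nz\}\,\mu_n.$$

Here $c_n$ and $d_n$ are chosen so that this measure has zero mass and zero first moment. The matrix of this linear system converges to an invertible Gram matrix. Its right side tends to zero, because $\int h''=\int zh''=0$. Hence $c_n,d_n\to0$.

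It follows that $e_j$ vanishes outside $J$ and that

$$[e_j-s_jh/\sigma]_{\mathbb R}\to0.$$

Since $h''/\sigma\le s/\sigma<1$, we also have $e_j''\le\mu_n$ for large $n$. Thus the perturbation $\zeta_j(x_n(z))=e_j(z)/N^2$ keeps $\phi_j+\zeta_j$ concave, and $|\zeta_j|\le1/N$ for large $n$.

As functions of $z$, the weights $w_j$ converge uniformly to $w_j(x)$, with derivatives $O(1/N)$. Therefore

$$N^2\log\Big\{1+\sum_jw_j\big(\exp(e_j/N^2)-1\big)\Big\}\to\sum_jw_j(x)\frac{s_j}\sigma h=h$$

uniformly, together with the first derivative. Finally, $dz/dy\to1$ uniformly on the block. So $J$ corresponds to a compact subset of the block, and the same convergence holds in the coordinate $y-kT$. This proves the claim.

Let $s_{n,k}$ be the largest member of $\Sigma$ admitted by $I_k$. It is nonrandom. In each complete block, choose the member of $\mathcal H_{s_{n,k}}$ that maximizes the criterion in (B.12) for the increments of $W_n$. Call the maximum $Y_{n,k}$. For fixed $n$, these variables are independent, and their moments of each order are bounded uniformly in $n$ and $k$.

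Apply all the corresponding perturbations at once. Their supports are disjoint compact sets and concavity is a local property, so the resulting functions $g_j$ are log-concave. Put $u=\log(g/f_0)$. Dividing the $g_j$ by $\int g$ gives an element $\mathbf g_n\in U_n(\mathbf f)$.

Here $\sup|v|=O(1)$ and $\mathrm{TV}(v)=O(N)$. The inequality $\log\int g\le\int g-1$, Lemma 7 and (A.1) give

$$\begin{aligned}
L_n(\mathbf g_n)&\ge\sum_iu(X_i)-n\int(e^u-1)f_0\\
&=\int v\,dW_n-\frac12\int v^2+o(N)\\
&\ge\sum_kY_{n,k}-C_\epsilon\nu\sum_{0\le m<N}(1+\omega_{n,m})+o(N).
\end{aligned}$$

Now use Lemma 6(a), (B.12), the claim and Fatou's lemma. Almost surely,

$$\liminf\frac1N\sup_{U_n(\mathbf f)}L_n\ge(1-\epsilon)c_*\int_0^1\{\min(\sigma,1/\epsilon)-\epsilon\}_+^{2/5}dt-C_\epsilon\nu.$$

Let $\nu\to0$ and then $\epsilon\to0$ along sequences. The right side tends to $c_*\mathcal A(\mathbf f)$. Comparison with (B.5) shows that $\mathcal A(\mathbf f)\le C_0/c_*$. Part (a) supplies the matching upper bound, which completes the proof of (b). ∎

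## Appendix C: Proof of Theorem 2

We first show that $\mathcal A$ is upper semicontinuous. Let $\mathbf f^i\to\mathbf f$ in $\mathcal D_K$. Fix an outcome for which Theorem 1(a) holds and Theorem 1(b) holds for every $\mathbf f^i$. Choose $n_i\uparrow\infty$ and $\mathbf g_{n_i}\in U_{n_i}(\mathbf f^i)\cap\mathcal F_{K,n_i}$ with

$$n_i^{-1/5}L_{n_i}(\mathbf g_{n_i})\ge c_*\mathcal A(\mathbf f^i)-1/i.$$

Then $\mathbf g_{n_i}\to\mathbf f$, so Theorem 1(a) gives $\limsup\mathcal A(\mathbf f^i)\le\mathcal A(\mathbf f)$. By Lemma 2, the sets $\{\mathbf f\in\mathcal D_K:\mathcal A(\mathbf f)\ge a\}$ are compact, and the maximum is attained.

Next, with probability 1, the following holds for every $a\ge0$ and every sequence $\mathbf g_n\in\mathcal F_{K,n}$:

$$\liminf N^{-1}L_n(\mathbf g_n)\ge c_*a\quad\Longrightarrow\quad\mathrm{dist}\big(\mathbf g_n,\{\mathbf f\in\mathcal D_K:\mathcal A(\mathbf f)\ge a\}\big)\to0.\tag{C.1}$$

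Indeed, (B.5) gives $H(\mathbf g_n)\to0$. By Lemma 2, every subsequence has a further subsequence converging to some $\mathbf f\in\mathcal D_K$. Theorem 1(a) then gives $\mathcal A(\mathbf f)\ge a$.

Apply Theorem 1(b) at a maximizer of $\mathcal A$. Together with (2.1), it gives

$$\liminf N^{-1}L_n(\hat{\mathbf f}_n)\ge c_*\mathcal A_K.$$

Thus (3.2) follows from (C.1). Applying Theorem 1(a) along convergent subsequences gives (3.3).

By (B.5), the sequence $nH^2(\hat{\mathbf f}_n)/N$ is bounded. Let $\ell$ be any of its limit points. From (B.6), (3.2) and (3.3),

$$c_*\mathcal A_K+\tau\ell\le c_*\mathcal A_K(1-\tau/2)^{-3/5}\qquad(|\tau|\le\tfrac12).$$

The two sides agree at $\tau=0$, so their derivatives agree there. Hence $\ell=\frac3{10}c_*\mathcal A_K$, which proves (3.4). ∎

## Appendix D: Proofs of Theorem 3 and the Corollary

**Proof of Theorem 3.** On $(x_0,\infty)$, write

$$f_1^\circ=p\cos^2\theta,\qquad f_2^\circ=p\sin^2\theta,$$

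where $p=f_1^\circ+f_2^\circ$ and $0<\theta<\pi/2$. The function $\theta$ is twice continuously differentiable and not constant. Direct calculation gives

$$\frac{\{(f_1^\circ)'\}^2}{f_1^\circ}+\frac{\{(f_2^\circ)'\}^2}{f_2^\circ}=\frac{(p')^2}p+4p(\theta')^2.\tag{D.1}$$

Replace $\theta$ by $\theta+z\zeta$, where $\zeta\in C_c^\infty(x_0,\infty)$. This preserves the sum of the components and changes their logarithms uniformly by $O(|z|)$. For small $|z|$ it also preserves log-concavity, since the two second derivatives are bounded away from zero on the support of $\zeta$.

By (3.1) and (D.1), the function $S$ increases by $8zp\theta'\zeta'+4z^2p(\zeta')^2$. We have $S\ge x^{-a}p$, so we may differentiate under the integral:

$$\frac{d\mathcal A}{dz}\Big|_{z=0}=\frac{16}5\int S^{-3/5}f_0^{-1/5}p\,\theta'\zeta'\,dx.$$

Suppose this vanishes for every $\zeta$. Then $S^{-3/5}f_0^{-1/5}p\,\theta'$ equals a constant $c$ a.e. on $(x_0,\infty)$. Since $\theta$ is not constant, $c\ne0$. Using $S\ge x^{-a}p$ and $f_0\ge p$, we obtain

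$$|\theta'(x)|\ge|c|\,x^{-3a/5}p(x)^{-1/5}.$$

By continuity this holds for all $x>x_0$, so $\theta'$ has constant sign. The right side tends to infinity, because $p$ decreases exponentially. This contradicts the boundedness of $\theta$. Hence some $\zeta$ gives a nonzero derivative, which proves (3.5).

It follows that the compact set $\mathcal D_K^*$ contains no relabelling of $\mathbf f^\circ$. Thus (3.6) follows from (3.2). Finally,

$$\sum_j\int|\hat w_{n,j}f_0-\hat f_{n,j}|=\int|f_0-\hat f_n|\to0,$$

where $\hat w_n$ is any probability vector at points with $\hat f_n=0$. This gives the statement about posterior probabilities. ∎

**Proof of the Corollary.** (a) Choose $\mathbf f$ as in (3.5) with $\|\mathbf f-\mathbf f^\circ\|<\rho$. For large $n$, the restricted parameter set contains $U_n(\mathbf f)$. By Theorem 1(b) and (C.1), the maximizers approach the compact set $\{\mathcal A\ge\mathcal A(\mathbf f)\}$. This set contains no relabelling of $\mathbf f^\circ$.

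(b) Let $\mathbf g$ satisfy the ratio restriction, and suppose that $M=M_{(2)}>n^{1/10}$. For each $j$, either $M_j\le-\eta M$ or $\eta M\le M_j\le M$. By (A.2), the set where $g_j/\int g_j>e^{-\eta M}$ is either empty or an interval of length at most $2Me^{1-\eta M}$. For large $n$ this length is less than $n^{-4}$. Hence (B.1) gives

$$L_n(\mathbf g)\le2M-(n-2)\eta M+3n\log n<-N.$$

So, almost surely for large $n$, every admissible $\mathbf g$ with $L_n(\mathbf g)\ge-N$ lies in $\mathcal F_{2,n}$, with $b_n=n^{1/10}$.

If $\mathbf f\in\mathcal D_2$ satisfies the restriction strictly, then so does every member of $U_n(\mathbf f)$ for large $n$. The restricted maximizers therefore satisfy $\liminf L_n/N\ge c_*\mathcal A(\mathbf f)$, and they eventually lie in $\mathcal F_{2,n}$.

Taking $\mathbf f\in\mathcal D_2^*$ shows that they satisfy (2.1), which proves the first assertion. For the second, take $\mathbf f$ from (3.5), with $\epsilon$ small enough to keep the restriction strict, and apply (C.1). ∎

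## Appendix E: Proof of Theorem 4

Let $w(x)=(1+e^{-x})^{-1}$. Both $\log w$ and $\log(1-w)$ have second derivative $-w(1-w)$. So any nonzero component $f_j$ can be split into the log-concave components $f_jw$ and $f_j(1-w)$. This increases $S$ by $f_jw(1-w)$. Since $\mathcal A$ is finite, it strictly increases $\mathcal A$. Hence $\mathcal A_{K+1}>\mathcal A_K$.

Deleting a zero component, or merging two proportional components, leaves $S$ unchanged and frees a label for such a split. A maximizer therefore has neither feature. The limit of $L_{n,K+1}-L_{n,K}$ follows from (3.3).

For $K<K_0$, Lemma 2 gives $\inf_{\mathcal F_K}H>0$. Add zero components and apply (B.5) with $K_0$ in place of $K$. For some $c>0$, it follows that almost surely $L_{n,K}\le-cn$ for large $n$. For $K\ge K_0$, we have $L_{n,K}=\{c_*\mathcal A_K+o(1)\}N$, with $\mathcal A_K$ strictly increasing in $K$. Both statements about $\hat K_n$ follow. ∎

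## Appendix F: Proof of Theorem 5

(a) Let $\mathbf f\in\mathcal D_2$. Since $f_0$ jumps downwards at $1$, so does one component, say $f_1$. Its support must end at $1$. Hence $f_2=1-\lambda$ on $(1,2)$. By log-concavity, $f_2$ is nondecreasing and at most $1-\lambda$ on $(0,1)$.

On $(0,1)$ we can therefore write $f_1=\lambda\cos^2\theta$ and $f_2=\lambda\sin^2\theta$ a.e., where $\theta$ is nondecreasing with values in $[0,\alpha]$. By (3.1), $S=4\lambda(\theta')^2$ a.e. on $(0,1)$, and $S=0$ on $(1,2)$. Jensen's inequality gives

$$\mathcal A(\mathbf f)=\lambda^{1/5}\int_0^1(2\theta')^{4/5}\le\lambda^{1/5}(2\alpha)^{4/5}.$$

Equality requires $\theta'=\alpha$ a.e., and then $\theta(x)=\alpha x$. The resulting components are log-concave, so the bound is attained.

(b) Let $\mathbf f\in\mathcal D_K$. Almost everywhere on $(0,1)$,

$$\sum_jf_j=1,\qquad\sum_jf_j'=0,\qquad S=\sum_j\frac{(f_j')^2}{f_j},$$

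and the sums may be restricted to the positive components. For these, put $a_j=\sqrt{(1-f_j)/f_j}$. If $i\ne j$, then $f_i+f_j\le1$, so $a_ia_j\ge1$. Consequently

$$\Big(\sum_ja_j|f_j'|\Big)^2\ge S-\sum_j(f_j')^2-\sum_{i\ne j}f_i'f_j'=S.$$

Let $\Gamma(w)=\int_0^w\sqrt{(1-z)/z}\,dz$. This function is concave and strictly increasing, with $\Gamma(1)=\pi/2$. Hence $\sum_j\Gamma(w_j)\ge\pi/2$ for every probability vector $(w_j)$. Since each $f_j$ is unimodal,

$$\int_0^1\sqrt S\le\sum_j\int_0^1|(\Gamma\circ f_j)'|\le\sum_j\big\{2\Gamma(\sup f_j)-\Gamma(f_j(0+))-\Gamma(f_j(1-))\big\}\le(K-1)\pi.$$

Jensen's inequality gives $\mathcal A(\mathbf f)\le\{(K-1)\pi\}^{4/5}$. The displayed components are log-concave and attain this bound.

Suppose equality holds. Then $\sqrt S=(K-1)\pi$ a.e., no $f_j$ jumps inside $(0,1)$, and each $f_j$ attains the value $1$ at some $x_j\in[0,1]$. The points $x_j$ are distinct, so we may relabel to have $x_1<\dots<x_K$.

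All other components vanish at $x_j$. By unimodality, only $f_j$ and $f_{j+1}$ can be positive on $[x_j,x_{j+1}]$. Likewise, only one component is positive on $[0,x_1]$ and on $[x_K,1]$, so $S=0$ there. This forces $x_1=0$ and $x_K=1$.

On $[x_j,x_{j+1}]$, write $f_j=\cos^2\theta$ and $f_{j+1}=\sin^2\theta$, where $\theta$ increases from $0$ to $\pi/2$. We have $2\theta'=(K-1)\pi$ a.e., so $x_{j+1}-x_j\le1/(K-1)$. These $K-1$ lengths sum to one. Each therefore equals $1/(K-1)$, and $\theta$ is linear on each interval. This proves uniqueness. ∎
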